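# Weighted means of M-processes: completeness and adaptation in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study weighted means, with signed weights, of convex M-estimators in the linear model. For every sample size $n$, every dimension $p<n$ and almost every design matrix, they are dense among all equivariant estimators. When the errors have finite variance, their best risk is therefore the exact finite-sample minimax risk. We then solve the adaptation problem when $p/n\to\kappa\in(0,1)$, for independent centered isotropic covariates under conditions that cover all log-concave designs. One weighted mean, chosen from the design alone, serves for every error density with finite entropy and a finite logarithmic moment. Its asymptotic truncated quadratic risk is at most that of any estimator that knows the density and uses a fixed fraction $t<1$ of the sample. For Gaussian designs we compute the minimax risk and show that it is attained, except for at most countably many $\kappa$ for each density.

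**Résumé**

**Moyennes pondérées de M-processus : complétude et adaptation en grande dimension.** Pour presque tout plan d'expérience, les moyennes à poids signés de M-estimateurs convexes sont denses parmi les estimateurs équivariants. Lorsque $p/n\to\kappa\in(0,1)$ et que le plan aléatoire est centré, isotrope et régulier, une telle moyenne s'adapte à toute densité des erreurs d'entropie et de moment logarithmique finis, au prix d'une fraction arbitrairement petite de l'échantillon. Le risque minimax est calculé pour les plans gaussiens, hors d'un ensemble dénombrable de valeurs de $\kappa$.

## 1. Introduction

Let $y_i=x_i^\top\theta_0+w_i$, $1\le i\le n$, where $\theta_0\in\mathbb R^p$ is unknown and $1\le p<n$. The errors $w_i$ are independent copies of a variable $W$ with density $f$. They are independent of the matrix $X$ with rows $x_i^\top$, which has rank $p$. An increasing score $\psi$ defines the convex M-estimator $\hat\theta_\psi$ through

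$$\sum_{i=1}^n x_i\,\psi(y_i-x_i^\top\theta)=0. \tag{1}$$

Chebana [8] called a family $\{\hat\theta_\psi;\ \psi\in\mathcal F\}$ an M-process. For a real parameter he obtained its Gaussian limit, and he proposed averaging it against a nonnegative measure instead of selecting one score. We allow weights of either sign, and call *weighted mean* any finite sum

$$\hat\theta_\nu=\sum_j\nu_j\,\hat\theta_{\psi_j},\qquad \psi_j\in\mathcal F,\quad \sum_j\nu_j=1. \tag{2}$$

Two questions arise. How good can such an estimator be? And must $f$ be known in order to choose it?

The second question is Stein's adaptation problem [18]. In fixed dimension it was solved by Stone [19] for symmetric location and by Bickel [6] for regression, and Feng et al. [12] learn the best convex loss. Wang and Gao [22] and Compton and Schramm [9] obtain finite-sample adaptive rates under shape constraints on $f$.

When $p$ is proportional to $n$, the errors can no longer be recovered from the residuals and the classical constructions fail. For Gaussian designs, the limiting risk is known for a convex M-estimator [5,10,11,20] and for averages of a fixed number of them [16]. Bean et al. [3] found the best loss for a known log-concave $f$, and Bellec and Koriyama [4] tune a loss from the data. Convexity is a real restriction in this regime, as Celentano and Montanari [7] showed for penalties. Barbier et al. [2] computed Bayes-optimal errors for a known error law, a known product prior and a design with independent entries. We know of no earlier procedure that attains the exact minimax risk in this regime for an unknown error density of unrestricted shape.

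We answer both questions. Weighted means approximate every equivariant estimator at each fixed $n$, for almost every design (Theorem 2.1). Under the hypotheses of Section 2.2, not knowing $f$ costs an arbitrarily small fraction of the sample (Theorem 2.3). That result needs no formula for the risk, and so it covers covariates with dependent coordinates. For Gaussian designs we also give the formula (Theorem 2.4).

The first proof uses the classical tree form of Lagrange inversion. The second uses the chain rule for relative entropy, as in Yang and Barron [23], and a side-information argument in the spirit of Montanari [17]. Theorem 2.4 takes the mutual information formula of [2] as an input.

## 2. Results

Fix any $\gamma\in(0,1)$. Let $\mathcal F$ be the class of smooth $\psi$ such that $|\psi(u)-u|\le\gamma$ and $|\psi'(u)-1|\le\gamma$ for all $u$. For these scores (1) has a unique solution, and $\hat\theta_{\rm id}$ is least squares.

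We write $H=X(X^\top X)^{-1}X^\top$ and $\mathbf 1=(1,\dots,1)^\top$. The Euclidean norm is $|\cdot|$, differential entropy is $h$, and $Z$ is a standard normal variable independent of $W$. An estimator $T$ is *equivariant* if $T(y+Xb)=T(y)+b$ for all $b\in\mathbb R^p$.

### 2.1. Completeness

Here $n$ and $X$ are fixed, and the scores and weights in (2) are non-random. Consider the following condition.

(G) All entries of $H$ are nonzero, and the coordinates of $H\mathbf 1$ are distinct.

**Theorem 2.1.** *Let $T$ be a measurable equivariant estimator.*

(i) *Under* (G)*, and for any given law of $y$, $T$ is a limit in probability of weighted means. If $T$ is continuous, it is also a locally uniform limit of weighted means.*

(ii) *In the location model $X=\mathbf 1$, suppose that $T$ is odd and invariant under permutations of the sample. For any given absolutely continuous law of $y$, $T$ is a limit in probability of weighted means with odd scores.*

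*In both cases the limit can be taken in $L^2$ if $T-\hat\theta_{\rm id}$ is square integrable.*

Pitman's estimator is equivariant and minimax for quadratic loss [15]. In the location model with $f$ even, it is also odd and permutation invariant. This gives the following consequence.

**Corollary 2.2.** *If $EW^2<\infty$ and* (G) *holds, then*

$$\inf_\nu E|\hat\theta_\nu-\theta_0|^2=\inf_T\sup_{\theta_0}E|T-\theta_0|^2,$$

*where $T$ ranges over all estimators. The same holds in the location model with $f$ even, using odd scores only.*

### 2.2. Adaptation

The design is now random, and $n\to\infty$.

**Hypotheses.**

(A1) $p/n\to\kappa\in(0,1)$. The $x_i$ are independent copies of a vector $x$ that has a Lebesgue density, mean zero and identity covariance.

(A2) There is a constant $K\ge1$ such that, for every unit vector $v$, the density and the third absolute moment of $x^\top v$ are at most $K$. Moreover $\mathbb P(\|X\|_{\rm op}\le K\sqrt n)\to1$.

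(B) $E\log(1+|W|)<\infty$ and $E|\log f(W)|<\infty$.

Since the errors may have no moments, we use the usual truncated risk of a sequence $T=(T_n)$:

$$R_f(T)=\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \sup_{\theta_0\in\mathbb R^p}E\min\{|T_n-\theta_0|^2,M\}.$$

For $0<t\le1$, let $R_f^*(t)$ be the infimum of $R_f(T)$ over all estimators based on the first $\lfloor tn\rfloor$ observations. These competitors may depend on $f$ and on the law of $x$.

**Theorem 2.3.** *There is a choice of scores and weights $\nu_n=\nu_n(X)$, depending only on the design matrix, with the following property. Whenever* (A1)*,* (A2) *and* (B) *hold,*

$$R_f(\hat\theta_{\nu_n})\le R_f^*(t)\qquad\text{for every }t<1. \tag{3}$$

*In particular, $\hat\theta_{\nu_n}$ is asymptotically minimax whenever the monotone function $R_f^*$ is left-continuous at $1$.*

**Theorem 2.4.** *Let $x$ be standard Gaussian, let $p/n\to\kappa\in(0,1)$, and assume* (B)*. Let $z_-$ and $z_+$ be the smallest and largest minimizers on $(0,\infty)$ of*

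$$\Phi(z)=h(W+\sqrt z\,Z)-\frac\kappa2\log z. \tag{4}$$

*The estimator of Theorem 2.3 satisfies*

$$z_-\le R_f^*(1)\le R_f(\hat\theta_{\nu_n})\le z_+.$$

*For each $f$, we have $z_-=z_+$ for all but countably many $\kappa$.*

### 2.3. Comments on the hypotheses

Condition (G) holds for Lebesgue-almost every $X$, because it only asks that finitely many rational functions of $X$ be nonzero. None of them vanishes identically. A column space containing $e_i+e_j$ and orthogonal to $e_i-e_j$ gives $H_{ij}=H_{ii}=1/2$. One containing $e_i$ and orthogonal to $e_j$ gives $(H\mathbf 1)_i\ne(H\mathbf 1)_j$.

The conditions on $x$ hold for every isotropic log-concave law; see [1] for the norm bound. Both (G) and (A1) exclude an intercept, which could not be identified since $f$ is not assumed centered. As $Ex=0$, the parameter $\theta_0$ is a common root of the population equations for all integrable scores, as required in [8].

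Hypothesis (B) involves no symmetry, unimodality, smoothness or finite Fisher information. It holds for every bounded density with a logarithmic moment, including the uniform and Cauchy densities.

The theorems concern what is statistically attainable. We give no bound on the number or the size of the weights, and no polynomial-time algorithm. Section 3.3 constructs an explicit estimator satisfying (3), which the weighted mean then approximates.

### 2.4. Examples

*Symmetric location.* In the setting of the example of [8], full adaptation requires no data-driven tuning.

**Corollary 2.5.** *In the location model there is one non-random sequence $\nu_n$, with odd scores, such that*

$$\sqrt n(\hat\theta_{\nu_n}-\theta_0)\xrightarrow{\mathcal D}\mathcal N(0,1/\mathcal I(W))$$

*for every even density with finite Fisher information $\mathcal I(W)$ and a finite logarithmic moment.*

*Gaussian design.* For $\mathcal N(0,\sigma^2)$ errors, (4) gives the least squares value $\sigma^2\kappa/(1-\kappa)$. Now let $f=\frac12\mathcal N(-1,\sigma^2)+\frac12\mathcal N(1,\sigma^2)$. Then

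$$0\le h(W+\sqrt zZ)-\tfrac12\log\{2\pi e(\sigma^2+z)\}\le\log2.$$

Up to an additive constant, $\Phi$ is thus within $\log 2$ of a fixed coercive function of $z/\sigma^2$. Hence our estimator has risk at most $C_\kappa\sigma^2$.

Compare this with one fixed convex loss that is differentiable and Lipschitz and has a unique minimizer. By [20] and [5, Theorem 2.1], the squared error of its M-estimator converges to a number $z$ such that

$$Eg(W+\sqrt zZ)^2=\kappa z,\qquad Eg'(W+\sqrt zZ)=\kappa$$

for some nondecreasing 1-Lipschitz function $g$. Let $\bar g$ be the odd part of $g$, and put $s^2=\sigma^2+z$. Integrating by parts and splitting according to the sign of $Z$ gives

$$\kappa=s^{-1}E[Z\bar g(1+sZ)]\le\sqrt{\kappa/2}+E[Z^2;\,Z<-1/s].$$

For $\kappa>1/2$ this forces $s\ge s_\kappa>0$. So, as $\sigma\to0$, the risks of all these M-estimators stay bounded away from zero, while the risk of the weighted mean is $O(\sigma^2)$.

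The weighted mean also improves on Bayes message passing. With a flat prior, the state evolution of that algorithm is $z\mapsto\kappa/\mathcal I(W+\sqrt zZ)$ (see [2]). Started from a large $z$, it stops at the largest stationary point of $\Phi$. In this example $\sup_\sigma\mathcal I(W+Z)<1$. For $\kappa$ close to 1 we therefore have $\Phi'(1)<0$, and that stationary point exceeds 1 for every $\sigma$.

## 3. Proofs

### 3.1. Proof of Theorem 2.1

Let $V$ be the column space of $X$, and put $r=y-Hy$. An equivariant estimator $T$ is determined by $X(T-\hat\theta_{\rm id})$, which is a function of $r\in V^\perp$ with values in $V$. Let $\mathcal V$ be the uniform closure of the complex linear span of these functions for $T=\hat\theta_\psi$, $\psi\in\mathcal F$. In case (ii) only odd $\psi$ are used. It suffices to approximate $X(T-\hat\theta_{\rm id})$ by elements of $\mathcal V$ and take real parts.

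*A tree expansion.* Take $\psi(u)=u+\tau+\sum_{j=1}^n\varepsilon_jg_j(u)$, where each $g_j$ is a sine or a cosine and $\tau,\varepsilon_j$ are small. Equation (1) gives $X(\hat\theta_\psi-\hat\theta_{\rm id})=\tau H\mathbf 1+U$, where

$$U=\sum_j\varepsilon_jHg_j(s-U),\qquad s=r-\tau H\mathbf 1.$$

Functions and products act coordinatewise. For small $\varepsilon$ the right side is a contraction in $U$. Hence $U$ is smooth in $\varepsilon$, with derivatives bounded uniformly in $s$.

For nonempty $S\subset[n]=\{1,\dots,n\}$, let $U_S$ be the mixed derivative of $U$ in $(\varepsilon_j)_{j\in S}$ at $\varepsilon=0$. It is a uniform limit of divided differences, so it belongs to $\mathcal V$. The chain rule gives

$$U_S=\sum_{j\in S}\ \sum_{\{S_1,\dots,S_k\}}(-1)^kH\big[g_j^{(k)}(s)\,U_{S_1}\cdots U_{S_k}\big],$$

where the inner sum is over partitions of $S\setminus\{j\}$. This expression is multilinear in the $g_j$, so we may also take $g_j(u)=e^{i\omega_ju}$.

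Iterating the recursion gives a sum over rooted trees on $[n]$ and over maps $c:[n]\to[n]$ that assign a row to each vertex. A vertex $j$ of degree $d_j$ has $d_j-1$ children, or $d_j$ children if it is the root. Summing over the root, we obtain

$$U_{[n]}=(-i)^{n-1}\sum_cN_c(\omega)\,e^{i\langle\omega^c,s\rangle}H\omega^c\ \in\mathcal V, \tag{5}$$

where

$$\omega^c=\sum_j\omega_je_{c(j)},\qquad N_c(\omega)=\sum_{\text{trees on }[n]}\ \prod_{\text{edges }jk}H_{c(j)c(k)}\prod_j\omega_j^{d_j-1}.$$

*Case* (i). As a function of $\tau$, the term $c$ of (5) is an exponential with frequency $-\langle\omega^c,H\mathbf 1\rangle$. If $c\ne{\rm id}$, then (G) shows that $\langle\omega^c-\omega,H\mathbf 1\rangle$ is a nonzero linear form in $\omega$. So for almost every $\omega$ no other term has the frequency of the term $c={\rm id}$. Exponentials with distinct frequencies are linearly independent on any interval. A linear combination over finitely many small values of $\tau$ therefore isolates this term.

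The polynomial $N_{\rm id}$ is nonzero, since the coefficient of $\omega_1^{n-2}$ is $\prod_{k>1}H_{1k}$. Thus $e^{i\langle\omega,r\rangle}H\omega\in\mathcal V$ for almost every $\omega$.

Write $\omega=\eta+v$ with $\eta\in V^\perp$ and $v\in V$. By Fubini's theorem and linearity, $e^{i\langle\eta,r\rangle}v\in\mathcal V$ for almost every $\eta$ and every $v$. By the Stone–Weierstrass theorem, these functions span a dense subspace of the continuous functions on each compact set. By uniqueness of Fourier transforms, they also span a dense subspace of $L^2(\mu;V)$ for every probability measure $\mu$. Convergence in probability follows after truncating $T-\hat\theta_{\rm id}$.

*Case* (ii). Let $\mu$ be the law of $r$, averaged over permutations and a global change of sign. It is absolutely continuous on $V^\perp$, and it suffices to work in $L^2(\mu)$.

Here $H=\mathbf 1\mathbf 1^\top/n$, and Cayley's formula gives $N_c(\omega)=n^{1-n}(\sum_j\omega_j)^{n-2}$. Take $\tau=0$ and $g_j(u)=\sin\omega_ju$, and identify $V$ with $\mathbb R$. By the expansion (5) and multilinearity, $\mathcal V$ contains

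$$\sum_{\sigma\in\{\pm1\}^n}\Big(\prod_j\sigma_j\Big)\langle\sigma,\omega\rangle^{n-1}\sum_c\exp\Big(i\sum_j\sigma_j\omega_jr_{c(j)}\Big).$$

Put $\omega=\eta+\lambda\mathbf 1$, divide by $(n\lambda)^{n-1}$, and let $\lambda\to\infty$. The integer vector $\sigma^c=\sum_j\sigma_je_{c(j)}$ has $\ell^1$ norm at most $n$, so there are three cases.

- If $\sigma^c\notin V$, the term tends weakly to zero in $L^2(\mu)$, by the Riemann–Lebesgue lemma.
- If $\sigma^c=0$, then $\sum_j\sigma_j=0$ and the coefficient of the term tends to zero.
- Otherwise $\sigma^c=\pm\mathbf 1$, so $c$ is a permutation and $\sigma=\pm\mathbf 1$.

The weak limit is therefore $2i\sum_c\sin\langle\eta^c,r\rangle$, with $c$ ranging over permutations. The weak and strong closures of a linear subspace coincide. These sums are the odd, permutation-invariant projections of the exponentials, up to a constant. They therefore span a dense subspace of the odd, permutation-invariant functions in $L^2(\mu)$. Truncation again completes the proof. ∎

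### 3.2. Two lemmas

In this section and the next, (A1), (A2) and (B) are in force. Put $m_0=\lfloor(n+p)/2\rfloor$. The pilot estimator $\tilde\theta$ is the minimizer of $\sum_{i\le m_0}\{1+(y_i-x_i^\top\theta)^2\}^{1/2}$. It is equivariant.

**Lemma 3.1.** *There is a constant $A$ such that the event $\Omega=\{|\tilde\theta-\theta_0|\le A\}$ has probability tending to one.*

*Proof.* All sums and counts are over $i\le m_0$. Let $\alpha=(1-\kappa)/8$, so that $m_0-2\alpha n\ge p+\alpha n$ for large $n$.

Fix a unit vector $v$ and a small $s>0$. The probability that fewer than $2\alpha n$ of the $|x_i^\top v|$ exceed $2s$ is at most $2^n(4Ks)^{p+\alpha n}$. The unit sphere has a net of mesh $s\sqrt\alpha/K$ with at most $(3K/(s\sqrt\alpha))^p$ points. For $s$ small enough, the union bound over this net tends to zero.

When $\|X\|_{\rm op}\le K\sqrt n$, replacing $v$ by its nearest net point changes at most $\alpha n$ of the $x_i^\top v$ by more than $s$. So, with $c=\alpha s$ and with probability tending to one,

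$$\sum|x_i^\top v|\ge cn|v|\quad\text{for all }v.$$

Choose $L$ such that $\mathbb P(|W|>L)<(c/(4K))^2$, and let $v=\tilde\theta-\theta_0$. Optimality of $\tilde\theta$ gives $\sum(|w_i-x_i^\top v|-|w_i|)\le n$. Hence, with probability tending to one,

$$(2L+1)n\ge\sum|x_i^\top v|-2\sum_{|w_i|>L}|x_i^\top v|\ge\frac{cn|v|}2,$$

where the last step uses the Cauchy–Schwarz inequality. ∎

The next lemma says that the law of one observation determines the mean of a random parameter, uniformly in the dimension. Let $\Pi_a$ be the projection onto the centered ball of radius $a$.

**Lemma 3.2.** *For every $\varepsilon>0$ there are an integer $a\ge A$ and a number $\delta>0$, both independent of $p$, with the following property. Let $x,e,e',W,W'$ be independent, where $e,e'\in\mathbb R^p$, $|e|\le A$, and $W'$ has a density $q$ with $\|f-q\|_1\le\delta$. If the laws of $(x,x^\top e+W)$ and $(x,x^\top e'+W')$ are within $\delta$ in $L^1$, then*

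$$|Ee-E\Pi_a(e')|\le\varepsilon.$$

*Proof.* After replacing $W'$ by $W$, the $L^1$ distance is at most $2\delta$. Take $0<\omega\le1/a$ so small that $|E\exp(i\omega W)|\ge1/2$, and put

$$F(u)=\omega^{-1}E[x\sin(\omega x^\top u)].$$

Integrate the functions $\exp(i\omega y)$ and $x^\top v\exp(i\omega y)$, for $|v|=1$, against the two laws. Use the Cauchy–Schwarz inequality for the second function, and divide by $E\exp(i\omega W)$. This gives

$$|E\cos(\omega x^\top e)-E\cos(\omega x^\top e')|\le4\delta,\qquad|EF(e)-EF(e')|\le4\sqrt\delta/\omega. \tag{6}$$

We claim that $E[1-\cos(x^\top u)]\ge c_K\min(1,|u|^2)$ for some $c_K>0$. Write $u=\lambda v$ with $|v|=1$ and $\lambda>0$. The variable $x^\top v$ lies in $[-2,2]$ with probability at least $3/4$, and its density is at most $K$. For $0<b<1$, the set of $s\in[-2,2]$ with ${\rm dist}(\lambda s,2\pi\mathbb Z)\le b\min(1,\lambda)$ has measure $O(b)$, uniformly in $\lambda$. Taking $b$ small proves the claim.

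If $\delta\le\omega^2$, the claim and the first bound in (6) give

$$E\min(|e'|,1/\omega)^2\le\Gamma:=(A^2+4)/c_K.$$

By (A1) and (A2), $|F(u)|\le\min(|u|,1/\omega)$ and $|F(u)-u|\le K\omega|u|^2$. Treating $|u|\le a$ and $|u|>a$ separately, we get

$$|F(u)-\Pi_a(u)|\le K\omega a^2+\frac2a\min(|u|,1/\omega)^2.$$

Together with the second bound in (6), this yields

$$|Ee-E\Pi_a(e')|\le2\Gamma/a+2K\omega a^2+4\sqrt\delta/\omega.$$

Choose $a$ large, then $\omega$ small, then $\delta$ small. ∎

### 3.3. Proof of Theorem 2.3

Let $B_n(m,\rho)$ be the quadratic Bayes risk with $m$ observations, known $f$ and prior $\mathcal N(0,\rho I_p/p)$. It is nonincreasing in $m$. It is nondecreasing in $\rho$, because revealing an independent Gaussian summand of $\theta_0$ lowers $\rho$. Put

$$\beta(t)=\sup_\rho\ \limsup_nB_n(\lfloor tn\rfloor,\rho).$$

*Step 1: a lower bound.* Under this prior, project any estimator $T$ onto the ball of radius $\sqrt{2\rho}$. When $|\theta_0|^2\le2\rho$, the loss of the projection is at most $\min(|T-\theta_0|^2,8\rho)$. The complementary event contributes $o(1)$ to the Bayes risk. Therefore

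$$R_f^*(t)\ge\beta(t). \tag{7}$$

*Step 2: the candidates.* Let $q_0$ be the Cauchy density. Enumerate as $q_1,q_2,\dots$ the densities $(1-b)s+bq_0$, where $b\in(0,1)$ is rational and $s$ is a step density with rational endpoints and values. Then

$$\inf_k{\rm KL}(f\|q_k)=0. \tag{8}$$

To see this, let step densities $s$ converge to $f$ almost everywhere. The log-likelihood ratios are bounded above by $\log f-\log(bq_0)$, which is integrable under $f$ by (B). By Fatou's lemma the upper limit of the divergences is at most $-\log(1-b)$. Now let $b\to0$.

Let $G\sim\mathcal N(0,I_p/p)$ be independent of the data. For positive integers $k,\rho,a$ and $m\ge m_0$, let $\pi_G$ be the probability measure with density proportional to

$$\exp\Big(-\frac p{2\rho}|\theta-\tilde\theta-\sqrt\rho\,G|^2\Big)\prod_{i\le m}q_k(y_i-x_i^\top\theta).$$

Define

$$T^G=\tilde\theta+\int\Pi_a(\theta-\tilde\theta)\,d\pi_G(\theta),\qquad T_{k,\rho,a,m}=E_G\,T^G.$$

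These estimators are equivariant, and are related to the Pitman-like estimators of Johns [14].

*Step 3: one candidate is good.* Fix $(1+\kappa)/2<t<t'<1$ and $\varepsilon>0$, and take $a,\delta$ from Lemma 3.2. We show that there are $k,\rho$ and a deterministic sequence $m_n\in[tn,t'n]$ such that

$$\limsup_nE\big[1_\Omega\,|T_{k,\rho,a,m_n}-\theta_0|^2\big]\le\beta(t)+2\varepsilon^2. \tag{9}$$

By equivariance we may take $\theta_0=0$. Put

$$e=-\tilde\theta,\qquad\xi=1_\Omega\,e-\sqrt\rho\,G,\qquad O_i=(x_i,\ x_i^\top\xi+w_i),\qquad D_m=(O_1,\dots,O_m).$$

On $\Omega$, the $O_i$ are the observations recentered at $\tilde\theta+\sqrt\rho G$. The pilot computed from $D_{m_0}$ is $\tilde\xi=\xi-e$.

Let $\mathbf P$ be the law of $(\xi,X,w)$. Let $\mathbf Q$ be the law under which these three are independent, $\xi\sim\mathcal N(0,\rho I_p/p)$, $X$ has the same law as before, and the errors have density $q_k$. Conditioning on $(X,w)$ gives

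$${\rm KL}(\mathbf P\|\mathbf Q)\le n\,{\rm KL}(f\|q_k)+\frac{pA^2}{2\rho}. \tag{10}$$

On $\Omega$ we have $T^G=u_m-e$, where $u_m=E_{\mathbf Q}[\Pi_a(\xi-\tilde\xi)\mid D_m]$.

Let $G'$ be an independent copy of $G$. Put $S'=\xi+\sqrt\rho G'$, and introduce the side information $S=(1_\Omega,\,1_\Omega S')$. Given $\xi$, the observations after time $m_0$ are independent of $(S,D_{m_0})$. Writing $I$ for mutual information, we obtain

$$\sum_{m=m_0}^{n-1}I(S;O_{m+1}\mid D_m)\le I(S;\xi\mid D_{m_0})\le\log2+\frac{pA^2}{2\rho}. \tag{11}$$

For the last bound, the indicator contributes at most $\log 2$, and on $\Omega$ we compare $\mathcal N(\xi,\rho I_p/p)$ with $\mathcal N(\tilde\xi,\rho I_p/p)$.

Now set

$$\Delta_m=E\,{\rm KL}\big(\mathbf P(O_{m+1}\in\cdot\mid D_m,S)\,\big\|\,\mathbf Q(O_{m+1}\in\cdot\mid D_m)\big).$$

This is $I(S;O_{m+1}\mid D_m)$ plus the same expected divergence without $S$. The chain rule, (10) and (11) give

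$$\sum_{m=m_0}^{n-1}\Delta_m\le n\,{\rm KL}(f\|q_k)+pA^2/\rho+\log2.$$

By (8), we can choose $k$ and $\rho$ so that $\|f-q_k\|_1\le\delta$ and, for all large $n$, some $m=m_n\in[tn,t'n]$ has $\Delta_m\le\varepsilon^2\delta^2/(8a^2)$. By the inequalities of Pinsker and Markov, the two conditional laws in $\Delta_m$ are then within $\delta$ in $L^1$, except with probability $\varepsilon^2/(4a^2)$.

Subtract $x_{m+1}^\top\tilde\xi$ from the new response. On $\Omega$, the two conditional laws then have the form required by Lemma 3.2, with $e'$ drawn from the $\mathbf Q$-posterior of $\xi-\tilde\xi$. Put $\bar e_m=E[e\mid D_m,S]$. On $\Omega$ we always have $|u_m-\bar e_m|\le2a$, and outside the exceptional event the lemma gives $|u_m-\bar e_m|\le\varepsilon$. Thus

$$E\big[1_\Omega|u_m-\bar e_m|^2\big]\le2\varepsilon^2. \tag{12}$$

On the other hand, recentering $D_m$ at $S'$ produces the responses $x_i^\top(-\sqrt\rho G')+w_i$, with $G'$ independent of $(X,w)$. This is exactly the Bayesian model defining $B_n(m,\rho)$. Adding $S'-\tilde\xi$ to its Bayes estimator gives an estimator of $e$ with mean squared error $B_n(m,\rho)$. On $\Omega$ this estimator is a function of $(D_m,S)$. Therefore

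$$E\big[1_\Omega|e-\bar e_m|^2\big]\le B_n(m,\rho)\le B_n(\lfloor tn\rfloor,\rho). \tag{13}$$

The two errors in (12) and (13) are orthogonal. Adding the bounds and applying Jensen's inequality in $G$ proves (9).

*Step 4: selection.* Let $\ell=\lfloor\sqrt n\rfloor$ and $\omega=(\log n)^{-4}$. Among the candidates with $k,\rho,a\le\log n$ and $m_0\le m\le n-\ell$, let $\hat T_n$ be the first that maximizes

$$C(T)=\Big|\frac1\ell\sum_{j>n-\ell}\exp\{i\omega(y_j-x_j^\top T)\}\Big|.$$

This estimator is equivariant and uses neither $f$ nor the law of $x$.

The candidates are independent of the last $\ell$ observations, and on $\Omega$ their errors are at most $A+\log n$. Hoeffding's inequality and a third-order Taylor bound give, uniformly over the at most $n(\log n)^3$ candidates,

$$C(T)=|E\exp(i\omega W)|\,\Big(1-\frac{\omega^2}2|T-\theta_0|^2\Big)+o_P(\omega^2).$$

Since $|E\exp(i\omega W)|\to1$, the loss of $\hat T_n$ exceeds the smallest loss of a candidate by $o_P(1)$. By (9), Lemma 3.1 and (7),

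$$R_f(\hat T)\le\beta(t)\le R_f^*(t). \tag{14}$$

By monotonicity this holds for every $t<1$.

*Step 5: passage to a weighted mean.* Condition (G) holds almost surely. Apply Theorem 2.1 with $y$ uniform on $[-e^n,e^n]^n$. It provides $\nu_n(X)$ such that the subset of this cube on which $|\hat\theta_{\nu_n}-\hat T_n|>1/n$ has Lebesgue measure less than $e^{-2n^2}$.

The choice can be made measurable in $X$. Indeed $\mathcal F$ is separable for locally uniform convergence and $\hat\theta_\psi(y)$ is continuous in $\psi$, so we may take the first suitable element of a countable list.

By (B), with probability tending to one, $w$ lies in the cube and $\prod_if(w_i)\le e^{n^2}$. Both estimators are equivariant, so

$$\sup_{\theta_0}\mathbb P\big(|\hat\theta_{\nu_n}-\hat T_n|>1/n\big)\le e^{-n^2}+o(1). \tag{15}$$

Hence (14) holds for $\hat\theta_{\nu_n}$ as well. ∎

### 3.4. Proof of Theorem 2.4

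Put $J(z)=h(W+\sqrt zZ)-h(W)=I(Z;W+\sqrt zZ)$. Under (B) this function is finite. Lower semicontinuity of the divergence from the Cauchy law, with convergence of the logarithmic moments, gives $J(0+)=0$. Data processing gives $0\le J(z+s)-J(z)\le J(s)$, so $J$ is continuous and nondecreasing.

Let $m=\lfloor tn\rfloor$ and $\alpha=t/\kappa>1$. Let $I_n(\rho)$ be the mutual information between $\theta_0\sim\mathcal N(0,\rho I_p/p)$ and the first $m$ responses, given $X$. We use the following case of [2, Theorem 1]. *If $W$ is the sum of a bounded variable and an independent nondegenerate Gaussian variable, then*

$$\frac{I_n(\rho)}p\longrightarrow\inf_{0\le z\le\rho}\ \sup_{s\ge0}\Big\{\alpha J(z)+\frac12\log(1+s\rho)-\frac{sz}2\Big\}.$$

After maximizing over $s$, this reads

$$\frac{I_n(\rho)}p\longrightarrow\min_{z>0}\Big\{\alpha J(z)+\frac12\Big(\log\frac\rho z-1+\frac z\rho\Big)\Big\}. \tag{16}$$

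The constraint $z\le\rho$ has been dropped because the last expression increases for $z>\rho$.

*Extension to* (B). Let $N=\lfloor W\rfloor1\{|\lfloor W\rfloor|>L\}$ and $W'=W-N+\sigma Z'$, where $Z'$ is an independent standard normal variable. Then (16) holds for $W'$. The logarithmic moment implies that the Shannon entropy ${\rm Ent}(N)$ tends to zero as $L\to\infty$.

Let $Y\in\mathbb R^m$ be any Gaussian vector, possibly degenerate, independent of the errors. Adding independent $\mathcal N(0,\sigma^2)$ noise to each coordinate raises $h(Y+w)$ by at most $mJ(\sigma^2)$, by data processing. Adding a discrete vector, even a dependent one, changes a differential entropy by at most the Shannon entropy of that vector. So

$$|h(Y+w)-h(Y+w')|\le m\{J(\sigma^2)+{\rm Ent}(N)\}.$$

Apply this with $Y=0$, with $Y=X\theta_0$ given $X$, and in dimension one with $Y=\sqrt zZ$. When $W$ is replaced by $W'$, both sides of (16) change by $O(J(\sigma^2)+{\rm Ent}(N))$. Letting $\sigma\to0$ and $L\to\infty$ proves (16) under (B).

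*From information to risk.* Let $\rho=1/\lambda$, and observe in addition $\sqrt{sp}\,\theta_0+\mathcal N(0,I_p)$. Given this observation, the prior is a translate of the one with $\rho=1/(\lambda+s)$. Expand the total information in the two possible orders, and use the I-MMSE identity [13]. This gives

$$\frac p2\log\Big(1+\frac s\lambda\Big)+I_n\Big(\frac1{\lambda+s}\Big)=I_n\Big(\frac1\lambda\Big)+\frac p2\int_\lambda^{\lambda+s}B_n(m,1/u)\,du.$$

Since $B_n$ is monotone in $\rho$, the function $\Lambda_n(\lambda)=2I_n(1/\lambda)/p+\log\lambda$ is concave, with supergradient $B_n(m,1/\lambda)$ at $\lambda$. By (16),

$$\Lambda_n(\lambda)\to\min_{z>0}\{2\alpha J(z)-\log z+\lambda z\}-1.$$

All limit points of $B_n(m,1/\lambda)$ are supergradients of this limit. They therefore lie between the smallest and the largest minimizer $z$.

We have $J(z)\ge\max\{0,\frac12\log(2\pi ez)-h(W)\}$. So these minimizers stay in a compact subset of $(0,\infty)$ as $\lambda\to0$ and $t\to1$, and they can accumulate only at minimizers of $\Phi$. It follows that $\beta(1)\ge z_-$ and $\lim_{t\uparrow1}\beta(t)\le z_+$. Inequalities (7), (14) and (15) give the stated bounds.

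Finally, $\min_z\Phi(z)$ is concave in $\kappa$, and $-\frac12\log z_-$ and $-\frac12\log z_+$ are both supergradients. They agree outside a countable set of values of $\kappa$. ∎

### 3.5. Proof of Corollary 2.5

Stone [19] constructed an equivariant estimator $T_n$, not depending on $f$, that has the stated limit for every even $f$ with finite Fisher information. Being regular and efficient, it equals $\theta_0$ plus the average efficient influence function, up to $o_P(n^{-1/2})$ [21, Chapter 8].

Replace $T_n$ by the median of the $2\cdot n!$ values $T_n(\pi y)$ and $-T_n(-\pi y)$, where $\pi$ ranges over permutations. These values have the same linear term, and their absolute remainders have the same law. By Markov's inequality applied to the proportion of large remainders, the median has the same expansion. It is also equivariant, odd and permutation invariant.

Finite Fisher information makes $f$ bounded, so (B) holds. Step 5 of Section 3.3, with Theorem 2.1(ii), now provides a non-random weighted mean with odd scores that satisfies (15) for this estimator. ∎
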